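# An Infeasible Interior-Point Method with a Square-Root-of-Rank Bound for Monotone Linear Complementarity Problems with a Dominant-plus-Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-Newton-step infeasible method of Lešaja and Ozen for the monotone Linear Complementarity Problem (*LCP*) needs $O(n)$ steps per digit of accuracy. The best known general bound is $O(\sqrt n)$. We replace the dimension by a rank. Call a matrix dominant if its comparison matrix is positive semidefinite; graph Laplacians and symmetric M-matrices are examples. Suppose that the monotone matrix of the problem is given as a dominant matrix plus a matrix of rank at most $r$, and that a box containing a solution is known. Then, in exact arithmetic, $\sqrt r\,\mathrm{polylog}(n)$ modified Newton steps per digit suffice. Each step has unit length and solves one linear system with $O(r)$ right-hand sides. For a given nested decomposition of fixed depth $d$ with ranks $r_1,\dots,r_d$, the bound is $\sqrt{r_1\cdots r_d}\,\mathrm{polylog}(n)$.

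**Key words:** linear complementarity problem, infeasible interior-point method, M-matrix, low-rank perturbation, iteration complexity

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *LCP* asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$

where $xs$ is the componentwise product. We assume that $M$ is *monotone*, that is, $x^TMx\ge0$ for all $x$. Symmetry is not required, so the optimality conditions of linear and convex quadratic programs are included.

Lešaja and Ozen [11], building on Roos [16], gave an infeasible Interior-Point Method (*IPM*) with one full Newton step per iteration. Their main theorem states the bound $(39+n)\log\frac{51(x^0)^Ts^0}{50\epsilon}$. The same order in $n$ appears in Potra [15] and in the recent analysis of Lee and Yun [9]. The factor $n$ drops to $\sqrt n$ with a centered feasible start [8] or a homogeneous embedding [19].

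Smaller bounds are known for some special problems. Lee and Sidford [10] solve linear programs of rank $r$ in $\sqrt r\,\mathrm{polylog}(n)$ iterations per digit, and Song and Zhang [17] extend their barrier to semidefinite programs. Vladu [18] obtains $n^{1/3}$, up to logarithms, for nonnegative quadratic programs with a symmetric M-matrix. Other work uses structure to lower the running time, for Laplacians [4] and for low-rank projective *LCPs* [5]. For two-stage stochastic programs, Mehrotra and Özevin [13] remove the dependence on the number of scenarios under a probabilistic assumption.

We treat all of these structures together.

**Definition 1.** The *comparison matrix* of $B$ has diagonal entries $B_{ii}$ and off-diagonal entries $-|B_{ij}|$. We call $B$ *dominant*, or of *empty type*, if its comparison matrix is monotone. Let $1\le r_j\le n$. A matrix has *type* $(r_1,\dots,r_d)$ if, after a symmetric permutation, it consists of one or more diagonal blocks, each monotone and of the form $B+L$ with $\operatorname{rank}L\le r_1$ and $B$ of type $(r_2,\dots,r_d)$.

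Dominant matrices are monotone. They include every monotone matrix with nonpositive off-diagonal entries, and every matrix with nonnegative diagonal that is diagonally dominant by both rows and columns. Their rank, sparsity pattern and condition number are unrestricted. The perturbation $L$ need not be monotone. The type is preserved by $M\mapsto DMD$ for positive diagonal $D$.

Suppose that such a decomposition is given, $d$ is fixed, and a box containing a solution is known, as in [11]. Theorem 4.1 shows that

$$O\big(\sqrt{r_1\cdots r_d}\,\log^{12(d+1)}(2n)\big) \tag{2}$$

steps per digit suffice. This is polynomially smaller than $\sqrt n$ whenever $r_1\cdots r_d\le n^{1-\delta}$ with $\delta>0$ fixed. For $d=0$ it replaces the $n^{1/3}$ of [18] by a polylogarithm. For $d=1$ it extends the order of [10] to any dominant matrix perturbed in rank $r$. We know of no earlier bound below $\sqrt n$ for this class.

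Every monotone matrix has type $(n)$. In that case (2) is asymptotically smaller than the bound of [11], but it does not improve on [19]. Unlike [11], we use many centering steps per update, and they are modified Newton steps: the Jacobian of the nonlinear term is replaced by a diagonal upper bound.

The method smooths the centering equation with Gaussian noise. For the low-rank part the covariance of the noise adapts to the iterate, and for the dominant part it is chosen so that a maximum principle applies. Lemma 2 is what allows the two to be combined. Several ingredients are borrowed. Smoothing of complementarity conditions by a density goes back to [3], and stability of Hessians under Gaussian smoothing is used in [6]. The covariance condition is close to Gaussian variational approximation [2, 14] and to the ellipsoids behind [10, 17]. Lemma 3 is a discrete form of Kato's inequality [7], and step (11) is a forward-backward step [12].

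Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives the complexity bound, and Section 5 concludes.

We write $e$ for the vector of ones, $X_i$ for row $i$ of $X$, and $A_{\rm s}$ for the symmetric part of $A$. The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_2$.

## 2. Algorithm

We assume that numbers $\gamma_p,\gamma_d>0$ are known such that some solution of (1) satisfies

$$\|x^*\|_\infty\le\gamma_p,\qquad \|s^*\|_\infty\le\gamma_d. \tag{3}$$

Put $x^0=\gamma_pe$, $s^0=\gamma_de$, $\mu^0=\gamma_p\gamma_d$ and $r^0=s^0-Mx^0-q$. The main iterates follow the same infeasible central path as in [11], in the neighborhood

$$x,s>0,\qquad s-Mx-q=\nu r^0,\qquad \tfrac12\mu e\le xs\le2\mu e,\qquad \mu=\nu\mu^0. \tag{4}$$

Each main iteration halves $\nu$ and then restores (4).

**The centering equation.** Let $\rho$ be the smallest power of two with $\rho\ge18n$, and let $\kappa=\rho^2$. We replace $-1/t$ by a quadratic spline $f$. Its derivative $f'$ interpolates $t^{-2}$ linearly between the powers of two in $[1/\rho,\rho]$ and is constant outside this interval. We fix $f(\rho)=-1/\rho$. Then $f'$ is continuous and nonincreasing, $1/\kappa\le f'\le\kappa$, and $|f(0)|\le\kappa$. On $[1/\rho,\rho]$ we have $t^{-2}\le f'(t)\le\frac32t^{-2}$, and hence

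$$1\le-tf(t)\le\tfrac32\qquad(1/\rho\le t\le\rho). \tag{5}$$

For $w\in\mathbb R^m$, let $\xi=(1,\xi_2,\dots,\xi_m)$, where the $\xi_j$ are independent standard normal variables. Define

$$g(w)=\mathbb E[f(w^T\xi)\,\xi],\qquad h(w)=\mathbb E f'(w^T\xi).$$

For $m=1$ we have $g=f$. Integration by parts and differentiation give

$$g_j(w)=h(w)w_j\quad(j\ge2),\qquad g'(w)=\mathbb E[f'(w^T\xi)\,\xi\xi^T],\qquad \kappa^{-1}I\preceq g'(w)\preceq\kappa I. \tag{6}$$

Both $g_1$ and $h$ are one-dimensional Gaussian means of splines with $O(\log 2n)$ pieces. They have closed forms in the exponential and the normal distribution function, which we assume can be evaluated exactly.

We apply $g$ to matrices row by row and put $p(X)=X-g(X)$. The map $p$ is $\kappa$-Lipschitz. For monotone $M$, the map $X\mapsto MX+g(X)$ is strongly monotone, so it is a $C^1$ diffeomorphism. The algorithm repeatedly performs the following task.

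> **Task $(M,c,\Omega)$.** We are given a monotone $M$ of order at most $n$, a matrix $c$ with $m$ columns, and $\Omega\ge\kappa$. The solution $X^*$ of $MX+g(X)=c$ is known to satisfy $\|X^*\|\le\Omega$. Find $X$ with $\|X-X^*\|\le1/\Omega$.

In any such task, $\|p(X^*)\|\le R:=2\kappa\Omega$. We also fix

$$b^2=4\ln(10\kappa^2),\qquad K=300b^4=O(\log^2 2n).$$

**Procedure A: a dominant matrix $B$.** Let $C$ be the comparison matrix of $B$. Put

$$\alpha=\frac1{2K\kappa},\quad u=(C+\alpha I)^{-1}e,\quad \bar u=\frac{\sqrt n}{\alpha},\quad \sigma^0=14K\kappa^2\Omega,\quad \beta=\sqrt{2\ln(\sigma^0\bar u)},\quad \theta_A=\frac1{14K^5\beta}.$$

Monotonicity of $C$ gives $\|u\|\le\bar u$. For $\sigma\ge0$, extend row $i$ of $X$ to

$$\hat X_i=(X_{i1}+\beta\sigma u_i,\ X_{i2},\dots,X_{im},\ \sigma u_i)\in\mathbb R^{m+1}.$$

Row $i$ of $g^\sigma(X)$ consists of the first $m$ entries of $g(\hat X_i)$, with $\beta\sigma u_i/\kappa$ subtracted from the first entry. Thus $g^0=g$.

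Start from $X=(I+B)^{-1}c$ and $\sigma=\sigma^0$. While $7K^2\beta\sigma\bar u>1/\Omega$, put $H=\operatorname{diag}(h(\hat X_i))$ and perform

$$(KH+B)\,\Delta X=c-BX-g^\sigma(X),\qquad X\leftarrow X+\Delta X,\qquad \sigma\leftarrow(1-\theta_A)\sigma. \tag{7}$$

These are the modified Newton steps that we count.

**Procedure B: a matrix $M=B+L$.** We first express $M$ as a Schur complement.

**Lemma 1.** *Let $B$ and $M=B+L$ be monotone, with $\operatorname{rank}L\le r$, and put $k=3r$. There is a monotone matrix*
$$\widehat M=\begin{pmatrix}B&E\\F&N\end{pmatrix}$$
*with $N\in\mathbb R^{k\times k}$ nonsingular and $M=B-EN^{-1}F$. For every positive diagonal $H$, the matrix $\Sigma(H)=N-F(H+B)^{-1}E$ has a positive definite symmetric part.*

**Proof.** Two positive semidefinite matrices can be diagonalized by one congruence. Write $B_{\rm s}=W\operatorname{diag}(b_j)W^T$ and $M_{\rm s}=W\operatorname{diag}(m_j)W^T$ with $W$ nonsingular. The form $x^TLx$ vanishes on $\ker L$, so $b_j>m_j$ for at most $r$ indices. Let $V$ have the columns $\sqrt{b_j-m_j}\,We_j$ for these indices. Then $B-VV^T$ and $L'=L+VV^T$ are monotone, and $\operatorname{rank}L'\le2r$.

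A monotone matrix has the same kernel as its transpose. Hence $L'=UAU^T$, where $U$ has orthonormal columns and $A$ is monotone and nonsingular. Pad $V$ with zero columns so that $E=[V,U]$ has $k$ columns. Put $F=[V,-U]^T$ and $N=\operatorname{diag}(I,A^{-1})$. Then $B-EN^{-1}F=M$, and the quadratic form of $\widehat M$ at $(a,z)$, $z=(z_1,z_2)$, is

$$\mathcal Q(a,z)=a^T(B-VV^T)a+\|V^Ta+z_1\|^2+z_2^TA^{-1}z_2\ge0.$$

For $a=-(H+B)^{-1}Ez$ we have $\widehat M(a,z)=(-Ha,\Sigma(H)z)$, so

$$z^T\Sigma(H)z=a^THa+\mathcal Q(a,z). \tag{8}$$

If this vanishes, then $a=0$. It follows that $z_1=0$ and $Ez=0$, so $z=0$. ∎

After a congruence in the last $k$ coordinates, we may assume that $\Sigma_0=\Sigma(I)$ has symmetric part $I$. Put $Y^0=-N^{-1}F(I+M)^{-1}c$.

The variable of Procedure B is $Z=[Y,S]$, with $Y\in\mathbb R^{k\times m}$ and $S\in\mathbb R^{k\times k}$. Let $X(Z)$, which has $m+k$ columns, solve

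$$BX+g(X)=[c-EY^0,\,0]-EZ. \tag{9}$$

For $\lambda\ge0$ define

$$\Phi_\lambda(Z)=FX(Z)+N(Z+[Y^0,0])+\lambda Z=(\Sigma_0+\lambda I)Z+F(I+B)^{-1}p(X(Z)). \tag{10}$$

The second equality follows from (9) and $\Sigma_0Y^0=-F(I+B)^{-1}c$. For $\lambda>0$ write

$$\frac{S^T\Phi_\lambda(Z)}{\lambda R^2}=[P,\ Q+J],\qquad \delta(Z;\lambda)=\|[P,\ Q-I]\|,$$

where $Q$ is symmetric and $J$ is skew-symmetric. The quantity $\delta$ is our proximity measure. The parameters are

$$\Gamma=400K^3,\qquad \omega=\frac1{32K\Gamma},\qquad \tau=\frac1{256K},\qquad \theta_B=\frac{\tau}{28\sqrt k},$$

$$\lambda^0=\frac{6\kappa^3\sqrt k}{\tau},\qquad \lambda^*=\frac1{12k\kappa R^2\Omega^2},\qquad \tau_0=\frac{\tau\lambda^*}{\kappa^2},\qquad \Omega'=\frac{300\kappa}{\omega\tau_0\lambda^*}.$$

A *correction* first solves (9) as a task for $B$ with parameter $\Omega'$. Inserting the result in the last expression of (10) gives approximations $\tilde P,\tilde Q,\tilde J$, with $\tilde Q$ symmetric and $\tilde J$ skew-symmetric. It then sets

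$$\Delta=\big[(\Gamma I+\tilde J)^{-1}\tilde P,\ \ \Gamma^{-1}(\tilde Q-I)\big],\qquad Z\leftarrow Z-S\Delta. \tag{11}$$

Procedure B starts from $Z=[0,RI]$ and $\lambda=\lambda^0$. A *round* consists of $j_0$ corrections, where $j_0$ is the least integer with $(1-\omega/2)^{j_0}\tau\le\tau_0$. If $\lambda>\lambda^*$ after a round, we set $\lambda\leftarrow(1-\theta_B)\lambda$ and start another. Otherwise we solve (9) once more and return the first $m$ columns.

A task for a matrix of type $(r_1,\dots,r_d)$ is solved recursively. For $d=0$ we use Procedure A. For $d\ge1$ we run Procedure B on all diagonal blocks simultaneously, each with parameter $\Omega^2$.

> **Algorithm**
>
> **Input:** $\epsilon>0$; $\gamma_p,\gamma_d$; a decomposition of $M$ as in Definition 1.
>
> Set $(x,s)=(x^0,s^0)$ and $\nu=1$.
>
> **while** $\max(x^Ts,\|s-Mx-q\|)>\epsilon$ **do**
>
> 1. Set $\nu\leftarrow\nu/2$ and $\mu=\nu\mu^0$.
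> 2. Put $D=\operatorname{diag}\sqrt{x/s}$, $\widetilde M=DMD$ and $c=-D(q+\nu r^0)/\sqrt\mu$.
> 3. Solve the task $(\widetilde M,c,\kappa^2)$, with result $\tilde y$.
> 4. Put $y^+=(I+\widetilde M)^{-1}(c+p(\tilde y))$.
> 5. Set $x\leftarrow\sqrt\mu\,Dy^+$ and $s\leftarrow Mx+q+\nu r^0$.

## 3. Analysis of the Algorithm

By (6), the condition number of $g'$ is at most $\kappa^2$. Because $f'$ is monotone, it is in fact polylogarithmic, whatever the number of columns.

**Lemma 2.** *Let $t=\|(w_2,\dots,w_m)\|$ and $\|w'-w\|\le t/K$. Then*
$$K^{-1}h(w)I\preceq g'(w')\preceq Kh(w)I.$$

**Proof.** If $t=0$, then $w'=w$ and $g'(w)=h(w)I$. Let $t>0$. Let $\varphi$ be the standard normal density, and put $\pi(\eta)=f'(w_1+t\eta)\varphi(\eta)$, so that $\int\pi=h:=h(w)$. We have

$$\int_{|\eta|>b}(1+\eta^2)\varphi\le e^{-b^2/4}\int(1+\eta^2)e^{\eta^2/4}\varphi=3\sqrt2\,e^{-b^2/4}\le\frac1{2\kappa^2}.$$

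Hence $\int_{|\eta|>b}(1+\eta^2)\pi\le1/(2\kappa)\le h/2$. For $|\eta|\le b$ we have $\varphi(\eta-1/b)\ge\varphi(\eta)/5$. Since $f'$ is nonincreasing, also $\pi(\eta-1/b)\ge\pi(\eta)/5$.

Let $v$ be a unit vector. There are independent standard normal variables $\eta,\eta'$ with $w^T\xi=w_1+t\eta$ and $v^T\xi=c_0+c_1\eta+c_2\eta'$, where $c_0^2+c_1^2+c_2^2=1$. With $l(\eta)=c_0+c_1\eta$,

$$v^Tg'(w)v=\int\pi l^2+c_2^2h\le\int(1+\eta^2)\pi\le(b^2+2)h.$$

For the lower bound, note that $c_1=b\,(l(\eta)-l(\eta-1/b))$ and $c_0=l(\eta)-c_1\eta$. For $|\eta|\le b$ this gives $c_0^2+c_1^2\le4b^4\big(l(\eta)^2+l(\eta-1/b)^2\big)$. Therefore

$$6\int\pi l^2\ge\int_{-b}^b\pi(\eta)\big(l(\eta)^2+l(\eta-1/b)^2\big)\,d\eta\ge\frac{(c_0^2+c_1^2)h}{8b^4}.$$

We have shown that, at every point $w$,

$$\frac{h(w)}{48b^4}I\preceq g'(w)\preceq(b^2+2)h(w)I. \tag{12}$$

Define $t'$ from $w'$ as $t$ was defined from $w$. Then $t'\ge t/2$. For $|\eta|\le b$, the numbers $w_1'+t'\eta$ and $w_1+t\eta$ differ by at most $2bt/K\le\min(t,t')/b$. Hence

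$$h(w')\le\int_{-b}^bf'\big(w_1+t(\eta-1/b)\big)\varphi(\eta)\,d\eta+\frac1{2\kappa}\le6h(w).$$

In the same way $h(w)\le6h(w')$. Applying (12) at $w'$ completes the proof. ∎

A *row operator* $\mathcal H$ multiplies row $i$ of a matrix by a symmetric matrix $\mathcal H_i$. The Jacobians of $g$ and $g^\sigma$, and their means along segments, are row operators.

**Lemma 3.** *In Procedure A we have $u>0$. Suppose that $BW+\mathcal HW=V$, where $\mathcal H_i\succeq\alpha_iI$ and $\alpha_i\ge\alpha$. If $\|V_i\|\le a\,(1+(\alpha_i-\alpha)u_i)$ for all $i$, then $\|W_i\|\le au_i$ for all $i$.*

**Proof.** A matrix with nonpositive off-diagonal entries and positive definite symmetric part has a nonnegative inverse [1]. This applies to $C+\alpha I$, so $u>0$. It also applies to $C'=C+\operatorname{diag}(\alpha_i)$.

Let $y_i=\|W_i\|$. Taking the inner product of row $i$ of the equation with $W_i/y_i$ gives $(C'y)_i\le\|V_i\|$. This inequality is trivial if $y_i=0$. Since $(C'u)_i=1+(\alpha_i-\alpha)u_i$, we get $C'y\le aC'u$, and so $y\le au$. ∎

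**Theorem 3.1.** *For dominant $B$, Procedure A solves the task $(B,c,\Omega)$ in $O(K^5\log^2\Omega)$ steps (7).*

**Proof.** Let $X^\sigma$ solve $BX+g^\sigma(X)=c$, and write $\|W\|_u=\max_i\|W_i\|/u_i$. We show that the procedure maintains

$$\|X-X^\sigma\|_u\le\sigma/K. \tag{13}$$

*The start.* The initial point is $X=X^*-(I+B)^{-1}p(X^*)$, so $\|X\|\le3\kappa\Omega$. For all $t$ we have $|f(t)-t/\kappa|\le1+\kappa(\rho-t)_+$. At $\sigma=\sigma^0$,

$$\mathbb E(\rho-\hat X_i^T\xi)_+\le\rho+\|X_i\|+\sigma u_ie^{-\beta^2/2}\le\rho+\|X_i\|+1.$$

Together with (6), this gives $\|g^\sigma(X)_i\|\le2\kappa^2+3\kappa\|X_i\|$. So the rows of the residual $BX+g^\sigma(X)-c=g^\sigma(X)-X$ have norm at most $14\kappa^2\Omega=\sigma^0/K$. Lemma 3, with the mean Jacobian between $X$ and $X^\sigma$, yields (13).

*The speed of the path.* At $X^\sigma$ put $h_i=h(\hat X_i^\sigma)$. By Lemma 2, row $i$ of $\partial_\sigma g^\sigma$ has norm at most $3K\beta h_iu_i$. Differentiate the equation for $X^\sigma$ and apply Lemma 3 with $\alpha_i=h_i/K$. Since $\alpha_i-\alpha\ge h_i/(2K)$, we obtain $\|dX^\sigma/d\sigma\|_u\le6K^2\beta$.

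*One step.* Assume (13). Now let $h_i=h(\hat X_i)$, and let $\mathcal H$ be the mean Jacobian of $g^\sigma$ between $X$ and $X^\sigma$. The last entry of $\hat X_i$ is $\sigma u_i$, so Lemma 2 applies along the whole segment. Thus $K^{-1}h_iI\preceq\mathcal H_i\preceq Kh_iI$. The new point $X^+$ satisfies

$$(KH+B)(X^+-X^\sigma)=(KH-\mathcal H)(X-X^\sigma).$$

Lemma 3 with $\alpha_i=Kh_i$ gives

$$\|X^+-X^\sigma\|_u\le\frac{K-1/K}{K-1/(2K)}\,\frac\sigma K\le\Big(1-\frac1{2K^2}\Big)\frac\sigma K.$$

Reducing $\sigma$ moves $X^\sigma$ by at most $6K^2\beta\theta_A\sigma$. Since $\theta_A(6K^3\beta+1)\le1/(2K^2)$, (13) is preserved.

At termination $\|X-X^*\|\le(1/K+6K^2\beta)\sigma\bar u\le1/\Omega$. The number of steps is $O(\theta_A^{-1}\log\Omega)$, and $\beta=O(\sqrt{\log\Omega})$. ∎

We turn to Procedure B. Here $B$ is any monotone matrix. Applying (8) to $\widehat M$ and to $\widehat M^T$ gives

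$$\|H^{1/2}(H+B)^{-1}Ez\|^2\le z^T\Sigma(H)z,\qquad \|H^{1/2}(H+B)^{-T}F^Tz\|^2\le z^T\Sigma(H)z. \tag{14}$$

In particular, $(I+B)^{-1}E$ and $F(I+B)^{-1}$ have spectral norm at most one.

At a point $Z$, put $H=\operatorname{diag}(h(X(Z)_i))$ and $\Sigma=\Sigma(H)+\lambda I$. By (6) and (9), the last $k$ columns of $X(Z)$ equal $-(H+B)^{-1}ES$. So the last $k$ columns of $\Phi_\lambda(Z)$ equal $\Sigma S$, and

$$Q+J=\frac{S^T\Sigma S}{\lambda R^2}. \tag{15}$$

Let $Z^*=[-N^{-1}FX^*-Y^0,\,0]$. Then $X(Z^*)=[X^*,0]$ and $\Phi_0(Z^*)=0$.

**Lemma 4.** *The following hold.*

1. $\|Z^*\|\le R$ *and* $\|X(Z)-X(Z^*)\|\le2\kappa^2\|Z-Z^*\|$.
2. $\lambda I\preceq\Sigma_{\rm s}\preceq(\lambda+3\kappa^3)I$.
3. *The starting point satisfies* $\delta([0,RI];\lambda^0)\le\tau$.

**Proof.** By (10), $\|Z^*\|^2=\langle Z^*,\Sigma_0Z^*\rangle\le\|Z^*\|\,\|p(X^*)\|$, so $\|Z^*\|\le R$. Put $A=(I+B)^{-1}E(Z-Z^*)$ and $W=X(Z)-X(Z^*)+A$. With the mean Jacobian $\mathcal H$ of $g$, equation (9) gives $(B+\mathcal H)W=(\mathcal H-I)A$. Hence $\|W\|\le\kappa^2\|A\|$, which proves part 1.

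The same calculation with $H$ in place of $\mathcal H$ gives $\|(H+B)^{-1}E\|_2\le2\kappa^2$. Part 2 now follows from
$$\Sigma(H)-\Sigma_0=F(I+B)^{-1}(H-I)(H+B)^{-1}E.$$

At the start, $\|Z-Z^*\|\le2\sqrt kR$, so $\|p(X(Z))\|\le5\kappa^3\sqrt kR$. By (10), $\delta\le(\sqrt k+5\kappa^3\sqrt k)/\lambda^0\le\tau$. ∎

The next lemma compares the Jacobian of $\Phi_\lambda$ with $\Sigma$. Write $\|W\|_\Sigma^2=\langle W,\Sigma W\rangle$.

**Lemma 5.** *Along any differentiable curve $Z(t)$, write $\dot\Phi_\lambda=\Sigma\dot Z+\mathcal E$. Then, for every $Z'$,*
$$\langle\dot Z,\dot\Phi_\lambda\rangle\ge\frac{\|\dot Z\|_\Sigma^2}{8K},\qquad |\langle Z',\mathcal E\rangle|\le2K\|Z'\|_\Sigma\|\dot Z\|_\Sigma.$$

**Proof.** Let $\mathcal H$ be the Jacobian of $g$ at $X(Z)$. By Lemma 2, $K^{-1}H\preceq\mathcal H\preceq KH$. Put $A=-(H+B)^{-1}E\dot Z$ and $W=\dot X-A$. Differentiating (9) gives $BW=HA-\mathcal H\dot X$. Define

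$$a_1^2=\langle\dot X,\mathcal H\dot X\rangle,\qquad a_2^2=\langle A,HA\rangle,\qquad a_3^2=\langle W,BW\rangle.$$

Then $a_1^2+a_2^2+a_3^2=\langle\dot X,(H+\mathcal H)A\rangle\le2\sqrt K\,a_1a_2$. Consequently $a_1\le2\sqrt Ka_2$ and $a_2^2+a_3^2\le4Ka_1^2$.

Let $\mathcal Q_\lambda$ be the nonnegative quadratic form of $\widehat M+\operatorname{diag}(0,\lambda I)$, summed over columns. We have $\langle\dot Z,\dot\Phi_\lambda\rangle=a_1^2+\mathcal Q_\lambda(\dot X,\dot Z)$. By (8),

$$\|\dot Z\|_\Sigma^2=a_2^2+\mathcal Q_\lambda(A,\dot Z)\le a_2^2+2a_3^2+2\mathcal Q_\lambda(\dot X,\dot Z)\le8K\langle\dot Z,\dot\Phi_\lambda\rangle.$$

Finally, $\mathcal E=FW=F(H+B)^{-1}(H-\mathcal H)\dot X$. Since $(1-t)^2\le Kt$ on $[1/K,K]$,

$$\|H^{-1/2}(H-\mathcal H)\dot X\|\le\sqrt Ka_1\le2Ka_2\le2K\|\dot Z\|_\Sigma.$$

The second claim follows from (14). ∎

We do not bound the change of individual entries of $H$ during a correction. Only the $k\times k$ matrix $\Sigma$ has to be stable, and Lemma 5 ensures this.

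**Lemma 6.** *Let $\delta(Z;\lambda)\le\tau'\le\tau$, and suppose that*
$$\|[\tilde P,\tilde Q+\tilde J]-[P,Q+J]\|\le\omega\tau'/100.$$
*Then step (11) satisfies $\|\Delta\|\le2\tau'/\Gamma$ and $\delta(Z-S\Delta;\lambda)\le(1-\omega/2)\tau'$.*

**Proof.** Write $\Delta=[\Delta_1,\Theta]$, where $\Theta$ is symmetric, and put $\varrho=\|\Delta\|$. Then $\Gamma\varrho\le(1+\omega/100)\tau'$. Since $\tau=\omega\Gamma/8$, we have $\varrho\le\omega/7$. Along $Z(t)=Z-tS\Delta$, $0\le t\le1$, put

$$\Psi(t)=\frac{S^T\Phi_\lambda(Z(t))}{\lambda R^2},\qquad T(t)=\frac{S^T\Sigma(t)S}{\lambda R^2},$$

with $S$ held at its initial value. The last block of $\Psi(t)$ is $T(t)(I-t\Theta)$. So $T$ is $C^1$, and $T(0)=Q+J$.

As long as $\frac12I\preceq T_{\rm s}\preceq2I$, Lemma 5 gives

$$\dot\Psi=-T\Delta+\mathcal E',\qquad \|\mathcal E'\|\le4K\varrho,\qquad -\langle\Delta,\dot\Psi\rangle\ge\frac{\varrho^2}{16K}.$$

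Comparing last blocks shows that $\dot T(I-t\Theta)$ is the last block of $\mathcal E'$. Hence $\|\dot T\|\le8K\varrho$, and $\|T-J-I\|\le\tau+8K\varrho\le1/4$. By continuity, these estimates hold on all of $[0,1]$.

Define
$$V=[0,\Theta]-\int_0^1(\dot\Psi+J\Delta)\,dt.$$
Since $J$ is skew-symmetric, $\langle\Delta,V\rangle\ge\varrho^2/(16K)$. Also $\|V\|\le(1+\frac54+4K)\varrho\le5K\varrho$. Therefore

$$\|\Gamma\Delta-V\|^2\le\Big(\Gamma^2-\frac\Gamma{8K}+25K^2\Big)\varrho^2\le(1-\omega)^2\Gamma^2\varrho^2.$$

By (11),
$$\Psi(0)-J\Delta=\Gamma\Delta+[0,\ I+J(I-\Theta)]+\Xi,\qquad \Xi=[P-\tilde P+(\tilde J-J)\Delta_1,\ Q-\tilde Q],$$
and $\|\Xi\|\le\omega\tau'/50$. Put $W=\Gamma\Delta-V+\Xi$. Then $\|W\|\le(1-0.97\omega)\tau'$ and $\Psi(1)=W+[0,\ I+\Theta+J(I-\Theta)]$.

The new $S$ is $S(I-\Theta)$, so the new value of $[P,Q+J]$ is

$$(I-\Theta)\Psi(1)=(I-\Theta)W+[0,\ I-\Theta^2+(I-\Theta)J(I-\Theta)].$$

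The term containing $J$ is skew-symmetric and does not enter $\delta$. The new proximity is thus at most $(1+\varrho)\|W\|+\varrho^2\le(1-\omega/2)\tau'$. ∎

**Lemma 7.** *Let $\lambda\ge\lambda^*/2$ and $\delta(Z;\lambda)\le\tau_0$. Then*
$$\|Z-Z^*\|\le3\sqrt kR,\qquad \|X(Z)-X(Z^*)\|^2\le3k\kappa\lambda R^2,\qquad \delta(Z;(1-\theta_B)\lambda)\le\tau.$$

**Proof.** We have $\frac12I\preceq Q\preceq2I$. By (15) and Lemma 4, $\|S\|_2\le\sqrt2R$ and $R^2\|S^{-1}\|_2^2\le2+6\kappa^3/\lambda\le\tau_0^{-2}$. Put $y=\|Z-Z^*\|/R$. The last block of $S^{-1}(Z-Z^*)$ is $I$, so

$$\langle Z-Z^*,\Phi_\lambda(Z)\rangle=\lambda R^2\langle S^{-1}(Z-Z^*),[P,Q+J]\rangle\le\lambda R^2(y+2k).$$

Monotonicity of $\widehat M$, together with (6), $\Phi_0(Z^*)=0$ and $\|Z^*\|\le R$, gives

$$\langle Z-Z^*,\Phi_\lambda(Z)\rangle\ge\kappa^{-1}\|X(Z)-X(Z^*)\|^2+\lambda R^2(y^2-y).$$

Hence
$$\frac{\|X(Z)-X(Z^*)\|^2}{\kappa\lambda R^2}+(y-1)^2\le2k+1\le3k,$$
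which proves the first two claims. In particular $\|Z\|\le4\sqrt kR$.

Reducing $\lambda$ replaces $[P,Q+J]$ by $\big([P,Q+J]-\theta_BS^TZ/R^2\big)/(1-\theta_B)$. The new proximity is at most
$$2\big(\tau_0+\theta_B\sqrt k+4\sqrt2\,\theta_B\sqrt k\big)\le2\tau_0+14\theta_B\sqrt k\le\tau.\qquad∎$$

**Theorem 3.2.** *Let $B$ and $M=B+L$ be monotone, with $\operatorname{rank}L\le r$ and $1\le r\le n$. Procedure B solves the task $(M,c,\Omega)$ by means of $O(\sqrt r\,K^5\log^2\Omega)$ tasks for $B$. Each has $3r$ additional columns and parameter $\Omega'=\Omega^{O(1)}$.*

**Proof.** We show by induction that every round starts with $\delta\le\tau$ and $\|Z-Z^*\|\le3\sqrt kR$. For the first round this follows from Lemma 4. Note that $\lambda\ge\lambda^*/2$ throughout.

Put $t_j=(1-\omega/2)^j\tau$. Suppose that $\delta\le t_i$ held after $i$ corrections of the round for all $i\le j$, where $j<j_0$. At these points $\|S\|_2\le\sqrt2R$. So during the round $Z$ has moved by at most $\sqrt2R\sum_i2t_i/\Gamma\le R$. By Lemma 4,
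$$\|X(Z)\|\le\Omega+8\kappa^2\sqrt kR\le\Omega',$$
and the next task for $B$ is therefore valid. By (10) and (14), the resulting error in $[P,Q+J]$ is at most

$$\frac{\sqrt2R\,\kappa}{\lambda R^2\Omega'}\le\frac{\omega\tau_0}{100}\le\frac{\omega t_j}{100}.$$

Lemma 6 gives $\delta\le t_{j+1}$. The round thus ends with $\delta\le\tau_0$, and Lemma 7 completes the induction.

At termination, Lemma 7 gives $\|X(Z)-[X^*,0]\|\le1/(2\Omega)$. The last task adds an error of at most $1/\Omega'\le1/(2\Omega)$.

Since $k\le\kappa\le\Omega$, all parameters and their reciprocals are $\Omega^{O(1)}$. There are $O(\sqrt kK\log\Omega)$ rounds, each with $j_0=O(K^4\log\Omega)$ corrections. ∎

**Theorem 3.3.** *Assume (3), and let $(x,s,\nu)$ satisfy (4). Then the task in step 3 of the Algorithm is valid, and the next main iterate satisfies (4).*

**Proof.** Let $\nu,\mu$ denote the values before halving. The pair $(\hat x,\hat s)=(1-\nu)(x^*,s^*)+\nu(x^0,s^0)$ has residual $\nu r^0$. By (3) and $x^*s^*=0$, it satisfies $\hat x\ge x^*$, $\hat s\ge s^*$ and $\hat x\hat s\le\mu e$. Monotonicity gives $(x-\hat x)^T(s-\hat s)\ge0$, so

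$$x^Ts^*+s^Tx^*\le x^Ts+\hat x^T\hat s\le3n\mu. \tag{16}$$

Scale any pair $(x',s')$ to $(y,z)=(D^{-1}x',Ds')/\sqrt{\mu/2}$. Its residual is $\nu r^0/2$ exactly when $z=\widetilde My-c$. The midpoint of $(x,s)$ and $(x^*,s^*)$ has this residual. By (4) and (16), its scaled form $(\bar y,\bar z)$ satisfies
$$\bar y,\bar z\ge e/2,\qquad \bar y^T\bar z\le5n/2.$$
In particular its entries are at most $5n\le\rho$.

Now let $y$ solve $\widetilde My+f(y)=c$, and put $z=-f(y)$ and $\chi_i=y_i\bar z_i+z_i\bar y_i-y_iz_i$. From $(y-\bar y)^T(z-\bar z)\ge0$ we get $\sum_i\chi_i\le5n/2$. There are three cases.

- If $1/\rho\le y_i\le\rho$, then (5) gives $\chi_i\ge(y_i+z_i-3)/2\ge-1/2$.
- If $y_i>\rho$, then $z_i<1/\rho$, and $\chi_i=y_i\bar z_i-z_i(y_i-\bar y_i)\ge y_i(1/2-1/\rho)\ge\rho/2-1$.
- If $y_i<1/\rho$, then $z_i>\rho$, and in the same way $\chi_i\ge\rho/2-1$.

Every $\chi_i$ is therefore at most $3n$, which excludes the last two cases. Hence $y_i+z_i\le6n+3\le\rho/2$ and $1\le y_iz_i\le3/2$. It follows that $y_i,z_i\ge2/\rho$ and $\|y\|\le\kappa^2$, so the task is valid.

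Put $z^+=\widetilde My^+-c$. Then $(y^+-y)+(z^+-z)=p(\tilde y)-p(y)$. The two terms on the left have a nonnegative inner product, so each has norm at most $\kappa\|\tilde y-y\|\le\rho^{-2}$. Every entry of $y^+$ and $z^+$ thus has relative error at most $1/(2\rho)\le1/64$. Consequently $y^+,z^+>0$ and $e/2\le y^+z^+\le2e$, which is (4). ∎

## 4. Complexity analysis

**Theorem 4.1.** *Let the monotone matrix $M$ be given with a decomposition of type $(r_1,\dots,r_d)$, $d\ge0$, and assume (3). Let $0<\epsilon<\Lambda:=\max\{2(x^0)^Ts^0,\|r^0\|\}$. In exact arithmetic, the Algorithm finds $x,s>0$ with*
$$x^Ts\le\epsilon,\qquad \|s-Mx-q\|\le\epsilon$$
*after at most*
$$C_d\,\sqrt{r_1\cdots r_d}\ \log^{12(d+1)}(2n)\ \Big\lceil\log_2\frac\Lambda\epsilon\Big\rceil$$
*modified Newton steps, where $C_d$ depends only on $d$. Each step solves one linear system of order $n$ with $1+3\sum_jr_j$ right-hand sides. Its matrix is a dominant matrix plus a positive diagonal matrix.*

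**Proof.** The starting point satisfies (4), and by Theorem 3.3 so does every main iterate. After $j$ main iterations, both $x^Ts$ and the norm of the residual are at most $2^{-j}\Lambda$. So there are at most $\lceil\log_2(\Lambda/\epsilon)\rceil$ main iterations.

In each of them, $\widetilde M$ inherits the decomposition of $M$. Solving at most $n$ blocks to accuracy $\Omega^{-2}$ gives overall accuracy $1/\Omega$. Hence the recursion is correct by Theorems 3.1 and 3.2.

The schedules of both procedures depend only on $n$, $\Omega$ and the $r_j$. All blocks on one level therefore advance together, and their systems (7) form one block diagonal system of order $n$.

Each level multiplies $\log\Omega$ by at most an absolute constant. So $K^5\log^2\Omega=O(\log^{12}2n)$ on every level, with a constant depending on $d$. Multiplying the $d$ bounds of Theorem 3.2 and the bound of Theorem 3.1 gives the result. ∎

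All work outside these steps is also explicit. The matrices of Lemma 1 are computed once and afterwards only rescaled. On each level, a correction or the initialization of a procedure needs a bounded number of matrix products, linear solves and Cholesky factorizations. It also needs $O(n\log2n)$ scalar function evaluations.

For $M=B+L$ of type $(r)$, the cost per step is a bounded number of factorizations of $B$ plus a diagonal matrix, $O(r)$ solves with them, and $O(nr^2+n\log2n)$ further operations. Apart from the last term, this is the cost of an ordinary interior-point step computed by the Woodbury formula.

**Corollary 4.2.** *Assume (3), and suppose that the indicated structure is given. Up to a factor $\mathrm{polylog}(2n)\lceil\log_2(\Lambda/\epsilon)\rceil$, the following numbers of steps suffice.*

1. *$\sqrt{1+k+l}$ for minimizing $\frac12x^T(B+L)x+a^Tx$ subject to $x\ge0$ and $l$ arbitrary linear inequalities. Here $B$ is symmetric and dominant, $L$ is symmetric of rank $k$, and $B+L\succeq0$.*
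2. *$\sqrt l$ for a monotone LCP whose matrix becomes dominant when $l\ge1$ rows and the corresponding columns are deleted.*
3. *$\sqrt{lk}$ for a monotone LCP whose matrix, after such a deletion, is block diagonal with each block a dominant matrix plus a matrix of rank at most $k\ge1$. This includes arbitrary blocks of order at most $k$.*

**Proof.** In case 1, let $A$ be the constraint matrix. The optimality conditions form an *LCP* with the monotone matrix
$$\begin{pmatrix}B+L&-A^T\\A&0\end{pmatrix}.$$
It differs from the dominant matrix $\operatorname{diag}(B,0)$ in rank at most $k+2l$.

In cases 2 and 3, setting the $l$ rows and columns to zero preserves monotonicity and is a change of rank at most $2l$. The types are $(2l)$ and $(2l,k)$, with ranks capped at $n$. Theorem 4.1 applies in all three cases. ∎

## 5. Concluding remarks

For a monotone *LCP* with a given dominant-plus-low-rank splitting, the number of steps per digit is at most the square root of the rank, up to logarithms of $n$. The factor multiplying $\lceil\log_2(\Lambda/\epsilon)\rceil$ involves no condition number of $M$, and neither strict feasibility nor strict complementarity is assumed. Theorem 3.2 does not use dominance. A fast method for our task on any other class of monotone matrices would therefore extend to its monotone rank-$r$ perturbations at the same cost.

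The result is theoretical. The constants and the powers of the logarithm are large, and we have made no numerical tests. We also do not address how to find a decomposition with small ranks. It remains open whether the same bound can be reached with a single Newton step per update, as in [11], and whether it extends to $P_*(\kappa)$ matrices.
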